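\documentclass[a4paper,11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cP{\mathcal{P}}
\newcommand\cO{\mathcal{O}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}

\title[Local controllability of a long wave system]{A Direct Proof of the Local Controllability of the Generalized Symmetric Regularized Long Wave System with a Moving Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized symmetric regularized long wave system (g-SRLW) governs a velocity $u$ and a density $v$, with nonlinearity $u^p\partial_xu$. Gallego and Montes treated its local exact controllability on the torus, under a distributed control moving with speed $|c|>2$, by spectral analysis, a moment problem and a fixed point argument. We give a short direct proof of their theorem, valid for every $c\neq0$ and $T\geq 2\pi/|c|$. The initial and final states are small in $H^s\times H^{s-1}$, where $s\geq0$ if $p=1$ and $s>1/2$ if $p\geq2$ is an integer. Their densities must have the same mean, a necessary condition that the original statement omits. The controlled trajectory is obtained by cutting off the sum of two solutions of the nonlinear equation supported in opposite half-lines. We also determine exactly the times at which this local controllability holds.
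\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the Problem}

Seyler and Fenstermacher \cite{SF} proposed the symmetric regularized long wave system as a model of weakly nonlinear waves in a plasma. We consider its generalized form (g-SRLW) on $\T=\R/2\pi\Z$, driven by a moving distributed control:
\begin{equation}\label{system}
\begin{cases}
\partial_tu-\partial_x^2\partial_tu+u^p\partial_xu-\partial_xv=b(x+ct)h(x,t), & x\in\T,\ t\in(0,T),\\
\partial_tv-\partial_xu=0, & x\in\T,\ t\in(0,T),\\
u(x,0)=u_0(x),\quad v(x,0)=v_0(x), & x\in\T.
\end{cases}
\end{equation}
Here $p\geq1$ is an integer, the profile $b\in C^\infty(\T)$ and the constant $c\neq0$ are given, and $h$ is the control.

Rosier and Zhang \cite{RZ} showed that such a control makes the Benjamin--Bona--Mahony (BBM) equation locally exactly controllable for $T>2\pi/|c|$. Their work rests on Carleman estimates, as do the linear results of Chaves-Silva and Souza \cite{CS} in higher dimensions. Cerpa and Cr\'epeau \cite{CC} applied the moment method to the improved Boussinesq equation. Following these ideas, Gallego and Montes \cite[Theorem 1.2]{GM} treated \eqref{system} for $|c|>2$. They diagonalize the linearized system, solve a moment problem with a biorthogonal family taken from \cite{CC}, and reach the nonlinear system by a contraction argument. More recently, Capistrano-Filho, Gonzalez Martinez and Nascimento \cite[Propositions 1.5 and 1.7]{CGN} proved local exact controllability of BBM in $H^1(\T)$ as soon as the control region visits every point. They use an observability inequality followed by a fixed point argument.

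All these approaches first solve a linear control problem through its adjoint. This suggests two questions.

\vglue 0.2cm
\emph{\textbf{Problem $\mathcal A$:} Can a trajectory of the nonlinear system \eqref{system} between two small states be constructed directly, without solving a linear control problem?}

\vglue 0.2cm
\emph{\textbf{Problem $\mathcal B$:} Given $b$ and $c$, for which times $T$ do such trajectories exist?}

\subsection{Main Results and Notations}

Functions are real valued unless otherwise stated, and functions on $\T$ are identified with periodic functions on $\R$. We write $[v]$ for the mean of $v$ over $\T$, and set
\[
X^s=H^s(\T)\times H^{s-1}(\T),\qquad L=1-\partial_x^2,\qquad F(u)=\frac{u^{p+1}}{p+1}.
\]
Throughout the paper we assume that
\begin{equation}\label{range}
s\geq0\ \text{ if } p=1,\qquad s>\tfrac12\ \text{ if } p>1.
\end{equation}
A solution of \eqref{system} is a pair $(u,v)\in C([0,T];X^s)$ that takes the initial data and satisfies the equations in the sense of distributions, with $u^p\partial_xu$ understood as $\partial_xF(u)$. By the second equation, $[v]$ is constant in time for every control. The appropriate notion of controllability is therefore the following.

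\begin{definition}
System \eqref{system} is \emph{locally exactly controllable in time $T$} if there is $\delta>0$ such that, whenever
\begin{equation}\label{data}
\|(u_0,v_0)\|_{X^s}+\|(u_T,v_T)\|_{X^s}<\delta\qquad\text{and}\qquad [v_0]=[v_T],
\end{equation}
there is $h\in L^2(0,T;H^{s-2}(\T))$ for which \eqref{system} has a solution with
\begin{equation}\label{final}
u(\cdot,T)=u_T,\qquad v(\cdot,T)=v_T.
\end{equation}
\end{definition}

Our answer to Problem $\mathcal A$ is a direct proof of the next theorem.

\begin{theorem}\label{main}
Assume \eqref{range}. Let $b\in C^\infty(\T)$ with $b\not\equiv0$, let $c\neq0$ and let $T\geq2\pi/|c|$. There are $\delta,C>0$ such that, for all states satisfying \eqref{data}, there is a control $h\in C([0,T];H^{s-2}(\T))$ for which \eqref{system} has a unique solution, and this solution satisfies \eqref{final}. Moreover,
\begin{equation}\label{cost}
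\|h\|_{C([0,T];H^{s-2})}\leq C\bigl(\|(u_0,v_0)\|_{X^s}+\|(u_T,v_T)\|_{X^s}\bigr).
\end{equation}
\end{theorem}

\begin{remark}
This is \cite[Theorem 1.2]{GM}, extended to $0<|c|\leq2$ and to $T=2\pi/|c|$, with a control that is continuous in time. The statement printed there needs three corrections, all of which are forced.
\begin{enumerate}
\item It omits the condition $[v_0]=[v_T]$ and is false without it: no control steers $(0,0)$ to a constant state $(0,\eps)$ with $\eps\neq0$.
\item The introduction of \cite{GM} gives $H^{s-2}$ as the second factor of $X^s$, whereas its Section 2, which contains the proof, uses $H^{s-1}$. The latter is correct, since $v_T-v_0=\partial_x\int_0^Tu\,dt\in H^{s-1}$.
\item The time condition is written $T>2\pi/\Delta$, where $\Delta$ is the asymptotic increment of the sequences $ck\pm|k|/\sqrt{1+k^2}$. Thus $\Delta=c$, which must be read as $|c|$ when $c<0$. Indeed, by Theorem \ref{time} below, no time less than $2\pi/|c|$ works for every $b\not\equiv0$.
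\end{enumerate}
\end{remark}

The idea of the proof is as follows. Lifted to $\R$, the uncontrolled region lies in the periodic translates of a slanted strip. When $|c|T\geq2\pi$, the bottom and the top of this strip lie over disjoint intervals of the $x$-axis. Inverting $L$ with a one-sided kernel produces solutions of the nonlinear equation that never leave a half-line. We take one that carries the initial state on the bottom of the strip, and another, in the opposite half-line, that carries the final state on the top. They do not overlap, so their sum is still a solution in the strip. Cutting it off inside the control region gives the trajectory, and the error made by the cut-off gives the control. Only elementary properties of Sobolev spaces and the Cauchy--Lipschitz theorem are needed.

The ingredients have classical origins. Constructing controls by extending the data, solving a free problem and cutting off goes back at least to Littman \cite{Lit}. Joining a forward and a backward solution is the basis of the constructive method of Li and Rao \cite{LR} for hyperbolic systems; see \cite{HO} for its use with internal controls. The lines $x=\text{const}$ are characteristic for our equation, as \cite{RZ} points out for BBM, and solutions supported in a characteristic half-space are well known for linear equations with constant coefficients \cite[Section 8.6]{Hor}. What we add is the use of nonlinear solutions of this kind to decouple the two endpoint conditions.

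The same construction gives the positive half of the answer to Problem $\mathcal B$.

\begin{theorem}\label{time}
Assume \eqref{range}, and let $b\in C^\infty(\T)$, $c\neq0$ and $T>0$. System \eqref{system} is locally exactly controllable in time $T$ if and only if
\begin{equation}\label{cover}
\text{there is no interval of length $|c|T$ in $\R$ on which $b\equiv0$.}
\end{equation}
\end{theorem}

Condition \eqref{cover} is equivalent to the covering condition used for BBM in \cite{CGN}.

Section \ref{sec2} contains the complete proof of Theorem \ref{main}. Section \ref{sec3} is a complement, in which Theorem \ref{time} is proved.

\section{Local Exact Controllability on a Periodic Domain}\label{sec2}

Below, $\Omega$ stands for $\R$ or $\T$, and $Y(\Omega)=C^2([0,T];H^s(\Omega))$. Constants $C$ do not depend on the data. Recall that multiplication by a function of $C_c^\infty(\R)$ is bounded from $H^s(\T)$ to $H^s(\R)$. Conversely, periodization is bounded from $H^s(\R)$ to $H^s(\T)$ on functions supported in a fixed compact set.

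\subsection{\bf Uniqueness and a Scalar Equation}

We need one standard product estimate (compare \cite{BT,R}). The gain $\kappa$ is used only in Section \ref{sec3}.

\begin{lemma}\label{product}
There are $\kappa\in(0,1]$ and $C>0$ such that, for $u,\tilde u\in H^s(\Omega)$,
\[
\|F(u)-F(\tilde u)\|_{H^{s-1+\kappa}}\leq C\bigl(\|u\|_{H^s}+\|\tilde u\|_{H^s}\bigr)^p\|u-\tilde u\|_{H^s}.
\]
\end{lemma}

\begin{proof}
If $s>\frac12$, then $H^s$ is an algebra and we take $\kappa=1$. Otherwise $p=1$, and we must estimate $(u+\tilde u)(u-\tilde u)$. If $s=\frac12$, the embedding $H^{1/2}\subset L^4$ bounds this product in $L^2$, and we take $\kappa=\frac12$. If $0\leq s<\frac12$, the Cauchy--Schwarz inequality bounds it in $L^1$. Integrable functions have bounded Fourier transform, so $L^1\subset H^{s-1+\kappa}$ for $0<\kappa<\frac12-s$.
\end{proof}

System \eqref{system} can be written as
\[
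\partial_tu=L^{-1}\bigl(\partial_xv-\partial_xF(u)+b(x+ct)h\bigr),\qquad \partial_tv=\partial_xu.
\]
By Lemma \ref{product}, this is a differential equation in $X^s$ whose right-hand side is Lipschitz in $(u,v)$ on bounded sets. Gronwall's inequality shows that \emph{for a given control, \eqref{system} has at most one solution}.

To construct solutions we use a potential. For $w\in Y(\Omega)$, define
\begin{equation}\label{P}
\begin{aligned}
\cP w&=\partial_t^2w-\partial_x^2\partial_t^2w-\partial_x^2w+\partial_xF(\partial_tw)\\
&=L(\partial_t^2w+w)-\bigl(w-\partial_xF(\partial_tw)\bigr).
\end{aligned}
\end{equation}
Then $\cP w\in C([0,T];H^{s-2}(\Omega))$ by Lemma \ref{product}. The operator $\cP$ is local: if two functions agree on an open set of points $(x,t)$, so do their images. Finally, for $w\in Y(\T)$ and $m\in\R$, the pair
\begin{equation}\label{potential}
(u,v)=(\partial_tw,\ m+\partial_xw)\in C([0,T];X^s)
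\end{equation}
satisfies the two equations of \eqref{system} if and only if $\cP w=b(x+ct)h$.

\subsection{\bf Solutions Supported in a Half-line}

\begin{lemma}\label{half}
Let $R,T>0$, let $\tau\in[0,T]$, and let $J$ be $[0,\infty)$ or $(-\infty,0]$. If $f,g\in H^s(\R)$ are supported in $J$ and have sufficiently small norms, there is $W\in Y(\R)$ such that
\[
\supp W(t)\subset J\ \text{ for all } t,\qquad (W,\partial_tW)(\tau)=(f,g),\qquad \cP W=0\ \text{ for } |x|<R,
\]
and $\|W\|_{Y(\R)}\leq C(\|f\|_{H^s}+\|g\|_{H^s})$.
\end{lemma}

\begin{proof}
The function $E_0(x)=-\mathbf 1_J(x)\sinh|x|$ satisfies $LE_0=\delta_0$, the Dirac mass at the origin. Let $E=\eta E_0$, where $\eta\in C_c^\infty(\R)$ equals $1$ on $[-R,R]$. Then
\[
LE=\delta_0+r,\qquad r\in C_c^\infty(\R),\qquad \supp r\subset J':=\{x\in J:|x|\geq R\}.
\]
Since $(1+\xi^2)\widehat E=1+\widehat r$ is bounded, convolution with $E$ is bounded from $H^{s-2}(\R)$ to $H^s(\R)$. It preserves the property of being supported in $J$, because $J+J\subset J$. Hence
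\begin{equation}\label{ode}
\partial_t^2W+W=E*\bigl(W-\partial_xF(\partial_tW)\bigr),\qquad (W,\partial_tW)(\tau)=(f,g),
\end{equation}
is an ordinary differential equation in the closed subspace $H_J$ of $H^s(\R)$ formed by the functions supported in $J$.

Write \eqref{ode} as a first order system for $(W,\partial_tW)\in H_J\times H_J$. Its vector field vanishes at the origin and, by Lemma \ref{product}, has a Lipschitz constant $M$ on the unit ball. As long as the solution stays in that ball, Gronwall's inequality gives
\[
\|(W,\partial_tW)(t)\|\leq e^{MT}\|(f,g)\|.
\]
So if $\|(f,g)\|<e^{-MT}$, the Cauchy--Lipschitz theorem provides a solution on all of $[0,T]$. By \eqref{ode}, it lies in $Y(\R)$ and obeys the stated bound.

Applying $L$ to \eqref{ode} and using \eqref{P}, we find
\[
\cP W=r*\bigl(W-\partial_xF(\partial_tW)\bigr).
\]
The right-hand side is supported in $J'+J\subset J'$, so it vanishes for $|x|<R$.
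\end{proof}

Adding two such solutions, we can prescribe the data at both ends of a slanted strip.

\begin{lemma}\label{strip}
Let $I\subset\R$ be an open interval of length at most $|c|T$, and let $K\subset I$ be compact. For every $Z\in Y(\T)$ of sufficiently small norm there is $W\in Y(\R)$, with $\|W\|_{Y(\R)}\leq C\|Z\|_{Y(\T)}$, such that
\begin{enumerate}
\item[(a)] $\cP W=0$ in the strip $\{x+ct\in I\}$;
\item[(b)] at $t=0$ and at $t=T$, $(W,\partial_tW)=(Z,\partial_tZ)$ almost everywhere on $K-ct$.
\end{enumerate}
\end{lemma}

\begin{proof}
The intervals $I$ and $I-cT$ are disjoint. After a translation in $x$, we may assume that $I\subset J_0$ and $I-cT\subset J_T$, where $J_0$ and $J_T$ are the two closed half-lines with endpoint $0$. Choose $R$ so that $I-ct\subset(-R,R)$ for $0\leq t\leq T$, and choose $\chi\in C_c^\infty(I)$ equal to $1$ on $K$.

For $\tau\in\{0,T\}$, let $W_\tau$ be given by Lemma \ref{half} for the half-line $J_\tau$ and the data
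\[
(W_\tau,\partial_tW_\tau)(\tau)=\chi(\cdot+c\tau)\,(Z,\partial_tZ)(\tau).
\]
Set $W=W_0+W_T$. The two summands are supported in opposite half-lines at all times, which gives (b). For the same reason, $F(\partial_tW)=F(\partial_tW_0)+F(\partial_tW_T)$ almost everywhere. Hence $\cP W=\cP W_0+\cP W_T=0$ for $|x|<R$, which gives (a).
\end{proof}

\subsection*{\bf Proof of Theorem \ref{main}}

Let the states satisfy \eqref{data}, and put
\[
d=\|(u_0,v_0)\|_{X^s}+\|(u_T,v_T)\|_{X^s},\qquad m=[v_0]=[v_T].
\]
Let $w_0,w_T\in H^s(\T)$ be the primitives of $v_0-m$ and $v_T-m$ with zero mean. Let $Z$ be the cubic polynomial in $t$, with coefficients in $H^s(\T)$, determined by
\begin{equation}\label{ends}
(Z,\partial_tZ)(0)=(w_0,u_0),\qquad (Z,\partial_tZ)(T)=(w_T,u_T).
\end{equation}
Then $\|Z\|_{Y(\T)}\leq Cd$. We correct $Z$ in the region where the control does not act.

Pick $a\in\R$ with $b(a)\neq0$ and set $I=(a,a+2\pi)$. The zeros of $b$ in $I$ form a compact set, so some $\theta\in C_c^\infty(I)$ equals $1$ on an open set $\cO\subset I$ containing them. Since $2\pi\leq|c|T$, Lemma \ref{strip} applies with $K=\supp\theta$ if $\delta\leq1$ is small enough. With the resulting $W$, define
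\begin{equation}\label{glue}
D=\theta(x+ct)\,(W-Z),\qquad w(x,t)=Z(x,t)+\sum_{n\in\Z}D(x+2\pi n,t).
\end{equation}
Then $w\in Y(\T)$ and $\|w\|_{Y(\T)}\leq Cd$. By (b), both $D$ and $\partial_tD$ vanish at $t=0$ and at $t=T$. Thus $w$ also satisfies \eqref{ends}, and the pair \eqref{potential} goes from $(u_0,v_0)$ to $(u_T,v_T)$.

The terms of the sum in \eqref{glue} have disjoint supports, so $w=W$ wherever $x+ct\in\cO$. By (a), locality and periodicity,
\[
\cP w=0\qquad\text{wherever } x+ct\in\cO+2\pi\Z.
\]
Take $\zeta\in C^\infty(\T)$ supported in $\cO+2\pi\Z$ and equal to $1$ near the zeros of $b$. Then $\zeta(x+ct)\cP w=0$, and the function $\beta=(1-\zeta)/b$, extended by $0$ at the zeros of $b$, is smooth. The control
\[
h=\beta(x+ct)\,\cP w\in C([0,T];H^{s-2}(\T))
\]
therefore satisfies $b(x+ct)h=\cP w$. Hence \eqref{potential} is a solution of \eqref{system} with \eqref{final}, and we have seen that it is the only solution. Lemma \ref{product} bounds the norm of $h$ by $C(d+d^{p+1})\leq Cd$, which is \eqref{cost}. \hfill$\square$

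\section{The Control Time}\label{sec3}

In this section we prove the two implications of Theorem \ref{time}.

\subsection{\bf Controllability under the Covering Condition}

Assume \eqref{cover}, so that $\omega=\{x\in\R:b(x)\neq0\}$ meets every open interval of length $|c|T$. Fix $a_0\in\omega$, and consider the finite increasing chains in $\omega$ that start at $a_0$ and have steps at most $|c|T$. Their endpoints are unbounded. Indeed, if they had a finite supremum $\sigma$, any point of $\omega\cap(\sigma,\sigma+|c|T)$ would extend one of the chains beyond $\sigma$. Since $a_0+2\pi\in\omega$, there is consequently such a chain with
\[
a_0<a_1<\dots<a_N=a_0+2\pi.
\]

Let $I_j=(a_{j-1},a_j)$, and let $\theta_j\in C_c^\infty(I_j)$ equal $1$ on an open set $\cO_j\subset I_j$ containing the zeros of $b$ in $I_j$. With $Z$ as in \eqref{ends} and $\delta$ small, Lemma \ref{strip} gives a function $W^j$ for $I_j$ and $K=\supp\theta_j$. In \eqref{glue}, use
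\[
D=\sum_{j=1}^N\theta_j(x+ct)\,(W^j-Z).
\]
The intervals $I_j+2\pi n$ are pairwise disjoint, so $w=W^j$ wherever $x+ct\in\cO_j$. The rest of the proof of Theorem \ref{main} applies unchanged with $\cO=\bigcup_j\cO_j$. \hfill$\square$

\subsection{\bf Lack of Controllability without the Covering Condition}

The obstruction is the familiar one for equations of BBM type: high frequency wave packets do not travel (see \cite{CS,CGN}). Suppose that \eqref{system} is locally exactly controllable in time $T$. We show that \eqref{cover} holds.

Let $(u,v)$ be a solution that starts from $(0,0)$, and put $w(t)=\int_0^tu(\tau)\,d\tau$. Then $v=\partial_xw$, and $y=Lw$ satisfies
\[
\partial_t^2y+y=b(x+ct)h+g,\qquad y(0)=\partial_ty(0)=0.
\]
Here $g=w-\partial_xF(u)$ belongs to $C([0,T];H^{s-2+\kappa}(\T))$ by Lemma \ref{product}. By Duhamel's formula, $Lu(T)=\partial_ty(T)$ lies in the range of the bounded linear operator
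\begin{gather*}
\Lambda:L^2(0,T;H^{s-2}(\T))\times H^{s-2+\kappa}(\T)\longrightarrow H^{s-2}(\T),\\
\Lambda(h,q)=\int_0^T\cos(T-t)\,b(\cdot+ct)h(t)\,dt+q.
\end{gather*}
Every small state $(u_T,0)$ is reachable, so this range contains a ball and $\Lambda$ is onto. By the open mapping theorem its adjoint is bounded below. Therefore
\[
\|\varphi\|_{H^{2-s}}^2\leq C\int_0^T\|b(\cdot+ct)\varphi\|_{H^{2-s}}^2\,dt+C\|\varphi\|_{H^{2-s-\kappa}}^2,\qquad \varphi\in C^\infty(\T).
\]
The inequality extends to complex $\varphi$ by separating real and imaginary parts.

Take $\varphi=\rho(x)e^{ikx}$ with $\rho\in C^\infty(\T)$, divide by $(1+k^2)^{2-s}$, and let $k\to\infty$. For each $\alpha\in\R$, the ratio $(1+(n+k)^2)^\alpha/(1+k^2)^\alpha$ tends to $1$ and is at most $2^{|\alpha|}(1+n^2)^{|\alpha|}$. Dominated convergence in the Fourier index $n$ and in $t$ then gives
\[
\int_\T\rho^2\,dx\leq C\int_\T\Bigl(\int_0^Tb(x+ct)^2\,dt\Bigr)\rho^2\,dx.
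\]
Since $\rho$ is arbitrary, the continuous function $x\mapsto\int_0^Tb(x+ct)^2\,dt$ is at least $1/C$ everywhere. This implies \eqref{cover} and completes the proof of Theorem \ref{time}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BT}
J. L. Bona and N. Tzvetkov, Sharp well-posedness results for the BBM equation, \emph{Discrete Contin. Dyn. Syst.} \textbf{23} (2009), 1241--1252.

\bibitem{CGN}
R. de A. Capistrano-Filho, V. H. Gonzalez Martinez and A. C. do Nascimento, Unique continuation for the periodic Benjamin--Bona--Mahony equation, arXiv:2609.36204 (2026).

\bibitem{CC}
E. Cerpa and E. Cr\'epeau, On the controllability of the improved Boussinesq equation, \emph{SIAM J. Control Optim.} \textbf{56} (2018), 3035--3049.

\bibitem{CS}
F. W. Chaves-Silva and D. A. Souza, On the controllability of some equations of Sobolev--Galpern type, arXiv:1807.04695 (2018).

\bibitem{GM}
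F. A. Gallego and A. M. Montes, The well-posedness and controllability of the generalized symmetric regularized long wave system, arXiv:2205.10244 (2022).

\bibitem{Hor}
L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, Berlin, 1983.

\bibitem{HO}
L. Hu and G. Olive, The minimal control time for the exact controllability by internal controls of 1D linear hyperbolic balance laws, arXiv:2403.20113 (2024).

\bibitem{LR}
T.-T. Li and B.-P. Rao, Exact boundary controllability for quasi-linear hyperbolic systems, \emph{SIAM J. Control Optim.} \textbf{41} (2003), 1748--1755.

\bibitem{Lit}
W. Littman, Boundary control theory for hyperbolic and parabolic partial differential equations with constant coefficients, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) \textbf{5} (1978), 567--580.

\bibitem{RZ}
L. Rosier and B.-Y. Zhang, Unique continuation property and control for the Benjamin--Bona--Mahony equation on a periodic domain, \emph{J. Differential Equations} \textbf{254} (2013), 141--178; arXiv:1202.2667.

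\bibitem{R}
D. Roum\'egoux, A symplectic non-squeezing theorem for BBM equation, \emph{Dyn. Partial Differ. Equ.} \textbf{7} (2010), 289--305.

\bibitem{SF}
C. Seyler and D. Fenstermacher, A symmetric regularized-long-wave equation, \emph{Phys. Fluids} \textbf{27} (1984), 4--7.

\end{thebibliography}

\end{document}
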